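# Bounded Optimal Exploration Below the PAC-MDP Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Kawaguchi (2016) relaxed the PAC-MDP criterion to PAC-RMDP($h$), in which an agent competes with the value of a model that $h$ further samples per state-action pair could produce. For $S$ states, $A$ actions and horizon $H=1/(1-\gamma)$, the sample complexity stated there has leading term $S^2AH^3/\epsilon^3$. We show that, for every fixed $h$, the minimax sample complexity as $\epsilon\to0$ is $SH^3/\epsilon^2$ up to logarithmic factors. This is a factor of $A$ below the lower bound for PAC-MDP, and it requires no structural assumption on the MDP. The algorithm attaining this rate has a very large lower-order term. A second algorithm has a polynomial lower-order term and leading term $(S^2+S\sqrt{AH})H^3/\epsilon^2$. We also improve the bound for the original algorithm by a factor of $1/\epsilon$ for all $\epsilon\le1$.

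## Introduction

A PAC-MDP algorithm must be $\epsilon$-optimal on all but a bounded number of time steps. Lattimore and Hutter (2012) showed that $\Omega(SAH^3/\epsilon^2)$ exceptional steps are unavoidable, and nearly matched this when each action has two successors. Zhang, Zhou, and Ji (2021) nearly matched it for general MDPs and small $\epsilon$; see also EUBRL (2025). Near-Bayesian methods have smaller bounds (Kolter and Ng 2009; Araya-López, Thomas, and Buffet 2012), but these concern the return under the agent's belief, and they are still linear in $A$.

Kawaguchi (2016) kept the true return and changed the benchmark, with the aim of avoiding over-exploration. For small $\epsilon$, however, the resulting bound is larger than the PAC-MDP rate. We know of no later improvement, nor of a proof that the relaxation saves anything in the worst case. In this paper we show that, at high accuracy, it removes the number of actions from the leading term. The table omits logarithmic factors.

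| Result | Number of exceptional steps |
|---|---|
| Kawaguchi (2016), Theorem 1 | $S^2AH^3/\epsilon^3+hSAH^2/\epsilon^2$ |
| Lower bound for PAC-MDP | $SAH^3/\epsilon^2$ |
| Theorem 1 (original algorithm) | $S^2AH^3/\epsilon^2+hSAH^2/\epsilon$ |
| Theorem 2 (lower bound for PAC-RMDP) | $SH^3/\epsilon^2$ |
| **Theorem 3** | $SH^3/\epsilon^2+B/\epsilon$, with $B$ independent of $\epsilon$ |
| Theorem 4 | $(S^2+S\sqrt{AH})H^3/\epsilon^2+\mathrm{poly}(S,A,H,h)/\epsilon$ |

The saving comes from stopping the sampling of an action at a moment when its estimate is pessimistic. The underlying effect is known for bandits. Adaptive sampling biases sample means (Shin, Ramdas, and Rinaldo 2019), and ruin probabilities govern how quickly a greedy rule abandons arms (Bayati et al. 2020). In an MDP, a change of value elsewhere can revive an abandoned action, and an action may be needed just to reach another state. Our algorithms deal with both difficulties along a single trajectory.

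## Preliminaries

The MDP has known rewards $R(s,a,s')\in[0,1]$ and an unknown transition function $P$. We write $b=(s,a)$ for a pair, $P_b$ for its successor distribution, and $\widehat P_{b,n}$ for the empirical distribution of its first $n$ samples. For $V\in[0,H]^S$, let
$$f_b^V(x)=R(s,a,x)+\gamma V(x),\qquad Q_b(V)=P_bf_b^V,\qquad \widehat Q_{b,n}(V)=\widehat P_{b,n}f_b^V .$$
The value $V^{\mathcal A_t}(s_t)$ is the algorithm's expected discounted return from time $t$ given the history, under the true dynamics.

Throughout, $h\ge0$ is an integer, $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. With a large absolute constant $c_0$, put
$$L_n=c_0\ln\frac{SA\ln(en)}{\delta},\qquad \rho(n)=H\sqrt{\frac{SL_n}{n}}+\frac{(2SL_n+h)H}{n},\qquad \Lambda=\ln\frac{SAH(h+2)\ln(e/\epsilon)}{\delta}.$$
The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $\Lambda$ and $\ln(e/\epsilon)$. All proofs are in the appendix.

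## Bounded Optimal Learning

### PAC in Reachable MDP

We keep the setting of Kawaguchi's Theorem 1, namely the sample mean estimator and the $\ell_1$ distance. A model for $b$ is *$h$-reachable* if it is the empirical distribution after adding $h$ possible successors to the current samples. Let $V^{d*}_{t,h}$ be the optimal value when each pair is given an $h$-reachable model closest to $P_b$.

**Definition 1.** (PAC-RMDP($h$); Kawaguchi 2016) An algorithm is PAC-RMDP($h$) if, with probability at least $1-\delta$,

1) $V^{\mathcal A_t}(s_t)\ge V^{d*}_{t,h}(s_t)-\epsilon$ on all but polynomially many steps, and
2) for some polynomial $h^*(\epsilon,\delta)$, $|V^*(s_t)-V^{d*}_{t,h^*}(s_t)|\le\epsilon$ for all $t$.

**Proposition 1.** (Second condition) Condition 2 holds for every algorithm with $h^*=\tilde O(SH^4/\epsilon^2)$.

It therefore suffices to count the exceptions to condition 1. Define
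$$I_{b,n}(V)=\frac{n\widehat Q_{b,n}(V)+h\max_xf_b^V(x)}{n+h},\qquad I_{b,0}(V)=\max_xf_b^V(x),$$
and write $I_b$ when $n$ is the current count of $b$. Let $\tilde V_t$ solve $\tilde V_t(s)=\max_aI_{(s,a)}(\tilde V_t)$. A pair attaining this maximum is *greedy*. **Algorithm 1**, which is Kawaguchi's, always plays a greedy pair.

The operator $I_b$ dominates every $h$-reachable model, so $\tilde V_t\ge V^{d*}_{t,h}$. Our upper bounds control the larger count
$$N_\epsilon=\#\{t:V^{\mathcal A_t}(s_t)<\tilde V_t(s_t)-\epsilon\}.$$
None of the algorithms takes $\epsilon$ as an input.

**Theorem 1.** (Original algorithm) With probability at least $1-\delta$, Algorithm 1 satisfies, for all $\epsilon$,
$$N_\epsilon=\tilde O\left(\frac{S^2AH^3}{\epsilon^2}+\frac{hSAH^2}{\epsilon}\right).$$

### Limit of the Relaxation

**Theorem 2.** (Lower bound) There is an absolute constant $c>0$ with the following property. Let $S\ge2$, $\gamma\ge1/2$ and $\epsilon\le cH/(1+Ah)$. Then there is an MDP on which every algorithm, with probability at least $c$, has $V^{\mathcal A_t}(s_t)<V^{d*}_{t,h}(s_t)-\epsilon$ on at least $cSH^3/\epsilon^2$ steps.

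To approach this bound, we override Algorithm 1 on a number of steps that does not depend on $\epsilon$. We call this *screening*. Its purpose is to ensure that few noisy pairs are played on the remaining steps.

## Screening at the Optimal Rate

### Algorithm

Let $M=SA^{2S}+S^2A+3$ and $n_0=0$. We fix sample sizes and margins in the order $n_1,g_1,n_2,g_2,\dots,n_M$. Each $n_k$ is large enough, and each $g_k>0$ small enough, in terms of its predecessors and $(S,A,H,h,\delta)$ only. The requirements appear in Appendix A3.

Every state has a *level*, initially $0$. Every pair is *live* until it is *retired*. When a state reaches level $k$, each of its live pairs has at least $n_k$ samples. The first $n_k$ successors of these pairs define the state's outgoing edges in a graph $G_k$.

A state of level $k$ is *waiting* if it can reach a state of lower level in $G_k$. Once it is not waiting, its strongly connected component $C$ in $G_k$ is fixed. We then choose a *backbone* of at most $2|C|$ live pairs whose edges strongly connect $C$. Each state of $C$ also draws a uniformly random order of its live pairs. Its *pointer* is the first pair in this order with an edge to a state outside $C$ that is still at level $k$, if there is such a pair.

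As soon as no state of $C$ has a pointer, $C$ is *processed*. Afterwards all its states move to level $k+1$. The plays requested by processing are called *work moves*. At level $0$, processing plays every pair $n_1$ times. At level $k\ge1$, we first record the set $\mathcal B$ of all live pairs, a greedy policy $\pi$, and $Y=C\cup\{\text{states of level}>k\}$. Then we proceed as follows.

1. Play each backbone pair and each $(s,\pi(s))$, $s\in C$, another $n_{k+1}$ times. Let $\widehat V$ solve $\widehat V(s)=I_{(s,\pi(s))}(\widehat V)$ at all states.
2. Play each other live pair $b=(s,a)$ of $C$ until its count $m$ satisfies $m\ge n_{k+1}$ or $\widehat Q_{b,m}(\widehat V)+hH/m\le\widehat V(s)-g_k$. Let $F$ consist of the pairs that stop with $m<n_{k+1}$.
3. Put $V^+=H$ and $V^-=0$ outside $Y$. On $Y$, solve
$$V^\pm(s)=\mathrm{clip}_{[0,H]}\Big(\max_{b=(s,a)\in\mathcal B\setminus F}I_b(V^\pm)\pm2\rho(n_{k+1})\Big).$$
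If $I_b(V^+)<V^-(s)$ for every $b=(s,a)\in F$, retire $F$. Otherwise play each pair of $F$ another $n_{k+1}$ times.

By construction, the states of level greater than $k$ are closed under $G_k$. In particular, all states of $C$ have the same level.

> **Algorithm 2.** At each time step:
>
> - If $s_t$ has level $M$, play a greedy pair.
> - Otherwise, if $s_t$ is waiting, play a uniformly random live pair.
> - Otherwise, choose uniformly among the backbone pairs at $s_t$, its pointer, and one pending work move at $s_t$, as far as these exist.

### Analysis

**Theorem 3.** (Optimal rate) There is a finite $B=B(S,A,H,h,\delta)$ such that, on every MDP, with probability at least $1-\delta$, Algorithm 2 satisfies, for all $\epsilon$,
$$N_\epsilon\le O\left(\frac{SH^3}{\epsilon^2}\Lambda^4\right)+\tilde O\left(\frac B\epsilon\right).$$

Theorems 2 and 3 together give the following.

**Corollary 1.** (Minimax sample complexity) Fix $S\ge2$, $A$, $\gamma\ge1/2$, $h$ and $\delta<c$. For all sufficiently small $\epsilon$, the minimax number of exceptions to condition 1 lies between $\Omega(SH^3/\epsilon^2)$ and $O(SH^3\Lambda^4/\epsilon^2)$.

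**Remark 1.** (Size of $B$) The constant $B$ does not depend on gaps, diameters or minimum transition probabilities, so the corollary covers MDPs chosen as a function of $\epsilon$. It is nevertheless enormous, since the algorithm uses exponentially many rapidly growing scales. Theorem 3 thus identifies the leading term, but does not give a polynomial bound in the sense of Definition 1.

## Screening in Polynomially Many Steps

### Algorithm

For a large absolute constant $c_1$, let $n=\lceil(2SAH(h+1)\ln(e/\delta))^{c_1}\rceil$ and
$$\tau=n^{-2/3},\qquad\mu=n^{-3/5},\qquad\alpha=\frac1{8H},\qquad D=\sqrt{H^3L_n/n}.$$
As in Kearns and Singh (2002), a state is *known* once each of its pairs has $n$ samples. Let $U$ be the set of unknown states. An *update* refreshes the following four objects, in order.

**Reachability.** Put $P_b^-(x)=\big((1-\alpha)\widehat P_{b,n}(x)-2L_n/(\alpha n)\big)_+$ at known states, and $P_b^-=0$ elsewhere. Let $w_x(s)$ be the largest $(1-\alpha)$-discounted probability of hitting $x$ from $s$ under this substochastic kernel. Write $w_Y=\sum_{x\in Y}w_x$. A state is *ready* from the first time that $w_U(s)\le\tau$. A pair is *admitted* once its state is ready and it has at least $n^2$ samples.

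**Routes.** Each target $x$ has a set of *route pairs*, initially empty. Define $u_x$ like $w_x$, using only these pairs, and let $Y_j=\{s:w_x(s)>2^j(u_x(s)+\tau^3)\}$. While some $j\ge0$ has $|Y_{j+1}|\ge|Y_j|/2>0$, add a $w_x$-optimal pair at every state of $Y_j$.

**Lower value.** The vector $\underline V$ starts at $0$. Replace it by $\max\{\underline V,\tilde V_t-6D-2Hw_U\}$. Then raise it minimally so that $\underline V(s)\ge I_{b,n^2}(\underline V)-\tau$ for every admitted $b=(s,a)$.

**Tests.** A state runs at most one test at a time. If a ready state $s$ has no test, and a non-admitted pair $b$ at $s$ has $I_b(\underline V)>\underline V(s)-\mu$, then $s$ starts a test of $b$ and stores a copy $V$ of $\underline V$. The test ends when $b$ is admitted or $I_b(V)\le V(s)-2\mu$. Finished tests are ended before new ones are started.

A state is *busy* if it is unknown or is running a test. Its *work move* plays, respectively, a pair with fewer than $n$ samples or the tested pair.

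> **Algorithm 3.** Repeat:
>
> - If an admitted pair at $s_t$ is greedy, play it.
> - Otherwise make a *detour*. Choose a busy $x$ maximizing $w_x(s_t)$. Follow a $u_x$-optimal policy for at most $\ell=\lceil\alpha^{-1}\ln\tau^{-3}\rceil$ steps, stopping at $x$ or where the policy is undefined. If at $x$, make one work move. Then update.

If a detour prescribes no move at all, any action is played. This does not happen on the good event of the proof.

### Analysis

**Theorem 4.** (PAC-RMDP) With probability at least $1-\delta$, Algorithm 3 satisfies, for all $\epsilon$,
$$N_\epsilon\le O\left(\frac{(S^2+S\sqrt{AH})H^3}{\epsilon^2}\Lambda^4\right)+\tilde O\left(\frac{\mathrm{poly}(S,A,H,h)}{\epsilon}\right).$$

**Remark 2.** (Relation to PAC-MDP) This bound is below the PAC-MDP lower bound once $A$ exceeds $S+H$ by logarithmic factors and $\epsilon$ is inverse-polynomially small. There is no conflict with the fact that PAC-RMDP($h^*$) implies PAC-MDP, because $h^*$ grows with $1/\epsilon$ and the second term grows with $h$.

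## Conclusion

For fixed $h$ and small $\epsilon$, bounded optimal exploration costs $SH^3/\epsilon^2$ steps up to logarithmic factors, whereas PAC-MDP exploration costs $SAH^3/\epsilon^2$. We have not determined whether the optimal leading term is compatible with a polynomial lower-order term, or whether Algorithm 1 attains it without screening. Our results concern finite MDPs only.

# Appendix A

## A1. Common Tools

Give every pair an infinite i.i.d. list of successors, read in order. Let
$$\sigma_b^2=\mathrm{Var}_{P_b}(f_b^{V^*}),\qquad e_{b,n}=\widehat Q_{b,n}(V^*)-Q_b(V^*).$$
The *weight* of $b$ is $\omega_b=\min\{1,\sigma_b^2/H\}$.

Bernstein's maximal inequality on dyadic blocks gives an event $\mathcal E$ of probability at least $1-\delta/4$ on which, for all $b$, $x$ and $n\ge1$,
$$|\widehat P_{b,n}(x)-P_b(x)|\le\sqrt{\frac{P_b(x)L_n}{n}}+\frac{L_n}n,\qquad|e_{b,n}|\le\sigma_b\sqrt{\frac{L_n}n}+\frac{HL_n}n.\tag{1}$$
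Centering and Cauchy–Schwarz then give, for every $f$ with $|f|\le H$,
$$|(\widehat P_{b,n}-P_b)f|\le\sqrt{S\,\mathrm{Var}_{P_b}(f)L_n/n}+2SHL_n/n.\tag{2}$$
Take $f=\gamma(V-V^*)$ and $f=f_b^V$, and use $0\le I_{b,n}-\widehat Q_{b,n}\le hH/n$. For all $V\in[0,H]^S$ and $m\ge n$, we obtain
$$|I_{b,n}(V)-Q_b(V)-e_{b,n}|\le\sqrt{SH\gamma P_b|V-V^*|\,L_n/n}+(2SL_n+h)H/n,\tag{3}$$
$$|I_{b,m}(V)-Q_b(V)|\le|\widehat Q_{b,m}(V)-Q_b(V)|+hH/m\le\rho(n).\tag{4}$$

We use two standard facts.

*Perturbation.* Let $W$ be the true optimal value using only the pairs in a set $\mathcal B$. Suppose that $V\in[0,H]^S$ satisfies the Bellman equation of $W$ up to error $\eta$ on a set $Y$. If $P_b(Y^c)\le\zeta$ for the pairs of $\mathcal B$ at $Y$, then $|V-W|\le H\eta+H^2\zeta$ on $Y$. To see this, consider the state of $Y$ with the largest difference.

*Trials.* Suppose that at most $J$ moves of some kind can ever occur. With probability at least $1-\delta'$, there are only $O(\ell(J+\ln(1/\delta'))/q)$ steps from which such a move occurs within $\ell$ steps with conditional probability at least $q$. This is the martingale Chernoff bound applied to disjoint windows.

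The first lemma is a ruin estimate of Lundberg type.

**Lemma 1.** (Survival) Let $X_i$ be i.i.d. with mean $0$, variance $\sigma^2>0$ and $|X_i|\le H$. For $g>0$ and $a\ge0$,
$$\Pr\big(a+X_1+\dots+X_m>-gm\text{ for all }m\ge n\big)\le\frac{4g}{\sigma^2}\big(\sigma\sqrt n+gn+a+2H\big).$$

*Proof.* Let $\theta=4g/\sigma^2$. We may assume $\theta H\le1$. Put $Z_m=a+\sum_{i\le m}X_i+gm$. Since
$$Ee^{-\theta(X_1+g)}\ge(1+\theta^2\sigma^2/3)e^{-\theta^2\sigma^2/4}\ge1,$$
the process $1-e^{-\theta Z_m}$ is a supermartingale. On $\{Z_n>0\}$, start it at $n$ and stop it when $Z_m\le0$. The stopped process is bounded. It tends to $1$ if it is never stopped, and otherwise ends at a value at least $1-e^{\theta H}\ge-2\theta H$. Hence the probability is at most $\theta E(Z_n)_++2\theta H$. ∎

The next lemma combines clipped Bellman errors (Zhang, Zhou, and Ji 2021) with the total variance argument (Lattimore and Hutter 2012). At time $t$, write $b$ for the pair played, $n$ for its count, and $v_t=\mathrm{Var}_{P_b}(f_b^{\tilde V_t})$.

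**Lemma 2.** (Counting) Fix $K$ and $T$. Suppose that, on an event $\mathcal G$, there are possibly random $\kappa_b\in[0,2S]$ with $\sum_b\kappa_b\le K$ such that all but $T$ steps with $n\ge1$ satisfy
$$\tilde V_t(s_t)-Q_b(\tilde V_t)\le O\Big(\sqrt{\kappa_b(v_t+H)L_n/n}+(SL_n+h)H/n\Big).$$
Then on $\mathcal G$, outside an event of probability $\delta/4$, for all $\epsilon$,
$$N_\epsilon\le O\Big(\frac{KH^3\Lambda^3}{\epsilon^2}\Big)+\tilde O\Big(\frac{(T+SA(S+H+h))H^2}{\epsilon}\Big).\tag{5}$$

*Proof.* Let $X_t=\tilde V_t(s_t)$ and let $r_t$ be the reward. One sample moves $I_b$ by at most $H/(n+1)$, so
$$\|\tilde V_{t+1}-\tilde V_t\|_\infty\le d_t:=\min\{H,H^2/(n+1)\}.$$
Put $\xi_t=(X_t-Q_b(\tilde V_t))_++d_t\le2H$.

Given the history and the action, $f_b^{\tilde V_t}(s_{t+1})$ has mean $Q_b(\tilde V_t)$ and variance $v_t$. It lies within $d_t$ of $r_t+\gamma X_{t+1}$. We also have $(r_t+\gamma X_{t+1})^2\le\gamma X_{t+1}^2+2H$, and $y^2-y'^2\le2H(y-y')_+$ for $y,y'\in[0,H]$. Writing $E_t$ for this conditional expectation, we get
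$$X_t\le E_t[r_t+\gamma X_{t+1}]+\xi_t,\qquad v_t\le\gamma E_tX_{t+1}^2-X_t^2+2H+2H\xi_t .$$
Let $\langle y\rangle_t$ be the expectation of $\sum_{j\ge0}\gamma^jy_{t+j}$ given the history up to $s_t$. Telescoping gives
$$X_t-V^{\mathcal A_t}(s_t)\le\langle\xi\rangle_t,\qquad\langle v+H\rangle_t\le3H^2+2H\langle\xi\rangle_t .$$
Set $\lambda=\epsilon/(12H^2)$ and $z_t=(\xi_t-\lambda(v_t+H))_+$. Then $\langle\xi\rangle_t\le\epsilon/4+\langle\xi\rangle_t/6+\langle z\rangle_t$. Thus every step counted by $N_\epsilon$ has $\langle z\rangle_t>\epsilon/2$.

We next bound $\sum_tz_t$ on $\mathcal G$. Exceptional steps and steps with $n=0$ contribute at most $2H(T+SA)$. On other steps, $z_t=0$ once $n$ exceeds a fixed polynomial in $SAH(h+2)/(\epsilon\delta)$. Below this threshold $L_n=O(\Lambda)$, and the terms of order $1/n$ sum to $\tilde O(SA(S+H+h)H)$.

For the square-root term, divide the range of $v_t+H$ into $O(\ln 2H)$ intervals $[y,2y)$. Since $\sum_n(\sqrt{a/n}-u)_+\le2a/u$, each pair contributes $O(\kappa_b\Lambda/\lambda)$ per interval. Hence $\sum_tz_t\le\Gamma$ on $\mathcal G$, for a deterministic
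$$\Gamma=O(K\Lambda^2/\lambda)+\tilde O\big((T+SA(S+H+h))H\big).$$

Define $z'$ to equal $z$ until the partial sum first exceeds $\Gamma$, to equal $2H^2$ at that step, and to vanish afterwards. Up to that step, $\langle z\rangle_t\le\langle z'\rangle_t$. Also, $\sum_tz'_t\le\Gamma+2H^2$ surely. So, given any history at time $t$, the expectation of $\sum_{i\ge t}\langle z'\rangle_i$ is at most $\Gamma'=H(\Gamma+2H^2)$.

Expanding over ordered tuples, as in Garsia's energy inequality, gives $E(\sum_t\langle z'\rangle_t)^j\le j!\,\Gamma'^j$. Therefore $\sum_t\langle z'\rangle_t\le2\Gamma'\ln(2/\delta')$ with probability at least $1-\delta'$. On $\mathcal G$, this yields $N_\epsilon\le4\Gamma'\ln(2/\delta')/\epsilon$. Apply this to $\epsilon=2^{-i}$ with $\delta'=\delta/(8(i+1)^2)$, and use monotonicity of $N_\epsilon$. ∎

**Lemma 3.** (Screening) Fix $K\ge1$ and $T$. Suppose that, on an event contained in $\mathcal E$, all but $T$ steps play a greedy pair $b$ with $\gamma P_b|\tilde V_t-V^*|\le1/(S^2A)$. Suppose also that the pairs played on these steps have total weight at most $K$. Then the conclusion of Lemma 2 holds.

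*Proof.* On such a step $\sigma_b\le\sqrt{v_t}+\sqrt H$, so $\sigma_b^2\le2\omega_b(v_t+H)$. By (1) and (3), Lemma 2 applies with $\kappa_b=\omega_b+1/(SA)$ for these pairs and $\kappa_b=0$ for the others. These numbers sum to at most $2K$. ∎

## A2. Proofs of Proposition 1 and Theorems 1 and 2

*Proof of Proposition 1.* The model $\widehat P_{b,n+h}$ is $h$-reachable from $\widehat P_{b,n}$. On $\mathcal E$, the closest reachable model is therefore within $\sqrt{SL_h/h}+SL_h/h$ of $P_b$. The optimal values differ by at most $H^2$ times this distance. ∎

*Proof of Theorem 1.* By (2), Lemma 2 applies on $\mathcal E$ with $\kappa_b=S$ and $T=0$. ∎

*Proof of Theorem 2.* We use copies of the two-state chain discussed by Lattimore and Hutter (2012). All actions are identical. One state is a hub with zero reward. It moves to a uniformly random other state with probability $\epsilon/(2H^2)$, and otherwise stays. Every other state stays with probability $\gamma$, earning $1$, and otherwise moves to the hub, earning $0$. Every state is visited infinitely often almost surely.

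Let $\phi(p)=p/(1-\gamma p)$. At a non-hub state, every algorithm has value at most $\phi(\gamma)+\epsilon/2$. The function $\phi$ is convex and $\phi'(\gamma)\ge H^2/4$. So a visit is exceptional whenever the model gives some action a staying probability of at least $\gamma+8\epsilon/H^2$.

Suppose that $Z_m$ of the first $m$ visits to the state were stays. Summing counts over actions shows that, for any choice of $h$-reachable models, some action has staying probability at least $Z_m/(m+Ah)$.

Put $r=H/(8\epsilon)$ and $m_0=\lfloor Hr^2\rfloor$. For small $c$, $r$ is large and $Ah\le r$. It follows that at least $m_0$ visits are exceptional if
$$Z_m-\gamma m\ge4r\quad\text{for all }m\in[m_0,2m_0].$$
The binomial variable $Z_{m_0}$ has standard deviation between $r/2$ and $r$. By the Berry–Esseen theorem, $Z_{m_0}-\gamma m_0\ge6r$ with probability bounded below by an absolute constant. By Kolmogorov's inequality, the centered walk then moves by less than $2r$ during the next $m_0$ visits with probability at least $3/4$.

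Thus the expected fraction of the $S-1$ states with $m_0$ exceptional visits is at least an absolute constant $c'>0$. With probability at least $c'/2$, that fraction is at least $c'/2$. ∎

## A3. Proofs of Theoretical Results for Algorithm 2

We work on $\mathcal E$ and on four further events, each failing with probability at most $\delta/16$. The first is
$$\widehat P_{b,m}(x)\le(16S^2A/\delta)P_b(x)\quad\text{for all }b,x,m.\tag{6}$$
Its probability bound is the maximal inequality for the reverse martingale of sample means.

**Lemma 4.** (Retirement) A retired pair is never again greedy or played.

*Proof.* Consider the first time $t$ at which a retired pair is greedy. Until then, no pair has been played after its retirement. Among the retired sets containing a greedy pair, take the earliest one $F$, together with its $\mathcal B$, $Y$ and $V^\pm$. Pairs outside $\mathcal B$ were retired earlier, so $\tilde V_t$ solves the equation of Algorithm 1 restricted to $\mathcal B$.

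Let $V'$ solve that equation restricted to $\mathcal B\setminus F$. On $Y$, these pairs had at least $n_{k+1}$ samples when $F$ was retired. By (4), their operators have since moved by at most $2\rho(n_{k+1})$. Monotonicity gives $V^-\le V'\le V^+$. The operators of $F$ are unchanged, so $I_b(V')<V'(s)$ for $b=(s,a)\in F$. Hence $V'=\tilde V_t$ and no pair of $F$ is greedy, a contradiction. ∎

**Lemma 5.** (Progress) With failure probability at most $\delta/16$, the following holds for $1\le k\le M$. At most $T_k$ steps are spent at states of level below $k$ or, for $k<M$, at waiting states of level $k$. Here $T_k$ depends only on $n_k$ and $(S,A,\delta)$.

*Proof.* From any such state, the available moves contain a path to a work move of level below $k$:

- From a waiting state, a path through waiting states reaches a lower level.
- In a component with a pointer, the backbone and that pointer lead to a component further down the acyclic graph of components.
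- In a component without a pointer, the backbone leads to pending work.

Only work moves change the available options. After erasing loops, the path has at most $S$ moves. By (6), each of its edges has probability at least $p=\delta/(16S^2An_k)$. It is therefore followed with probability at least $(p/(A+2))^S$. There are at most $2SAMn_k$ work moves of level below $k$. Apply the trials bound with $\delta'=\delta/(16M)$. ∎

The next lemma uses the classical count of records in a random order. A union bound over rankings accounts for adaptivity.

**Lemma 6.** (Few pointers) For a fixed $k$, with probability at least $1-\delta/16$, only $O(S\ln(2SA/\delta))$ pairs are ever pointers at level $k$.

*Proof.* Fix a ranking of the states. When $s$ draws its order, score each live pair by the largest rank among its $G_k$-successors outside the component of $s$, or by $0$ if there are none. These scores are determined before the draw.

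Let $J_s$ count the strict running maxima of the scores in the drawn order, with $J_s=0$ if no order is drawn. The record indicators of a random permutation are independent with means $1/i$, and ties only remove records. Hence
$$E[2^{J_s}\mid\text{past}]\le\prod_{i\le A}(1+1/i)=A+1,$$
so $E2^{\sum_sJ_s}\le(A+1)^S$. With probability at least $1-\delta/16$, every ranking therefore satisfies
$$\sum_sJ_s\le\log_2\big(16\,S!\,(A+1)^S/\delta\big).$$

Now rank the states by the time at which they leave level $k$, putting last those that never do. At any time, a pointer is the first pair whose score exceeds the number of states that have left. It is thus a strict running maximum. ∎

*Proof of Theorem 3.*

**Coarse accuracy.** Nothing is retired at level $0$. So the states of level at least $2$ are closed under the first $n_1$ samples of all their pairs. By (1), each of these pairs leaves the set with probability $O(SL_{n_1}/n_1)$. For $n_1$ large enough, (4) and perturbation give
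$$P_b|\tilde V_t-V^*|\le\frac1{8S^2AH}\quad\text{at all states of level at least }2.\tag{7}$$

**A clean level.** Let $a_j=n_j^{-1/4}$. Consider the numbers $P_b(x)$ and $|V^{\pi_1}(s)-V^{\pi_2}(s)|$, over all deterministic policies $\pi_1,\pi_2$. There are at most $M-3$ of them. Hence, for some $k\in\{2,\dots,M-1\}$, none lies in $(a_{k+1},a_k]$. Fix such a $k$. It is not random, and the algorithm need not know it.

**Choice of the margin.** By Lemma 1 and a union bound, we can choose $g_k$ so small that the following fails with probability at most $\delta/16$. For every pair $b$ and every deterministic policy value $W$ with $\mathrm{Var}_{P_b}(f_b^W)\ge1/(4SA)$, there is $m\ge T_k$ such that
$$\widehat Q_{b,m}(W)+hH/m\le Q_b(W)-2g_k.\tag{8}$$

Below, $o(1)$ denotes a quantity that tends to zero as $n_{k+1}\to\infty$, uniformly over MDPs, with the earlier parameters fixed. We take $n_{k+1}$ large enough for all the resulting inequalities. These choices are made at every level, so they do not depend on which level is clean.

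**The greedy policy is almost exact.** Consider the processing of a component $C$ at level $k$. Let $W$ be the true optimal value using $\mathcal B$. It is the value of a deterministic policy.

The set $Y$ is closed under $G_k$. For $b\in\mathcal B$ at $Y$ and $x\notin Y$, (1) gives $P_b(x)=O(L_{n_k}/n_k)\le a_k$. Since the level is clean, $P_b(x)\le a_{k+1}$. Together with (6), this gives
$$P_b(Y^c)=o(1),\qquad\sup_m\widehat P_{b,m}(Y^c)=o(1).\tag{9}$$

When processing starts, $\tilde V_t$ solves its equation restricted to $\mathcal B$, by Lemma 4, and also restricted to $\pi$. By perturbation, it is within $H\rho(n_k)+o(1)$ of both $W$ and $V^\pi$ on $Y$. For $n_k$ large, this gives $W-V^\pi\le a_k$ on $Y$. Cleanliness improves the bound to $a_{k+1}$.

The true optimal value using $\mathcal B\setminus F$ lies between $V^\pi$ and $W$. On $Y$, the vectors $\widehat V$ and $V^\pm$ are computed from pairs with at least $n_{k+1}$ samples. Perturbation therefore gives
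$$\widehat V=W+o(1),\qquad V^\pm=W+o(1)\qquad\text{on }Y.\tag{10}$$

**The set $F$ is retired.** For $b=(s,a)\in F$ with count $m$, (9) and (10) give
$$I_b(V^+)\le\widehat Q_{b,m}(\widehat V)+hH/m+o(1)\le\widehat V(s)-g_k+o(1)<V^-(s).$$

**Noisy pairs belong to $F$.** Let $b=(s,a)$ be a pair treated in step 2 that was never a pointer at level $k$. Suppose that $\sigma_b^2\ge1/(SA)$. By Lemma 5, $b$ enters step 2 with at most $T_k$ samples.

By (7), (9) and the bound on $|\tilde V_t-W|$, we have $P_b|W-V^*|\le1/(4SAH)$ for $n_k$ large. So $f_b^W$ has standard deviation at least $\sigma_b-1/(2\sqrt{SA})\ge1/(2\sqrt{SA})$. Thus (8) holds for some $m\ge T_k$, and (4) forces $m<n_{k+1}$. Since $Q_b(W)\le W(s)$, (9) and (10) give
$$\widehat Q_{b,m}(\widehat V)+hH/m\le\widehat V(s)-2g_k+o(1)\le\widehat V(s)-g_k .$$
The pair stops at count $m$ or earlier, so $b\in F$.

**Conclusion.** A pair that survives level $k$ is a backbone pair, a pair $(s,\pi(s))$, a former pointer, or a pair with $\sigma_b^2<1/(SA)$. The last kind have total weight at most $1$. By Lemma 6, all survivors together have weight $O(S\ln(2SA/\delta))$.

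All but $T_M$ steps occur at level $M$. By Lemma 4 they play surviving pairs, and they satisfy (7). Lemma 3 proves the theorem with $B=(T_M+SA(S+H+h))H^2$. The total failure probability is at most $3\delta/4$. ∎

## A4. Proofs of Theoretical Results for Algorithm 3

We work on $\mathcal E$. Here $O^*$ hides fixed polynomials in $S,A,H,h+1$ and $\ln(n/\delta)$. By the choice of $n$, these factors are negligible against the powers of $n$ compared below.

Put $\gamma'=\gamma(1+\alpha)$, so that $\gamma'\le1-7\alpha\le(1-\alpha)^3$. For $m\ge n$, (1) gives
$$|\widehat P_{b,m}(x)-P_b(x)|\le\alpha P_b(x)+2L_n/(\alpha n).$$
At known states, it follows that $P_b^-\le P_b\le(1-\alpha)^{-2}P_b^-+O^*(1/n)$. Hence, for a pair $b$ at a known state $s$ and any set $Y$,
$$\gamma'P_bw_Y\le w_Y(s)+O^*(1/n),\qquad|I_b(V)-I_b(V')|\le\gamma'P_b|V-V'|+O^*(1/n).\tag{11}$$

**Lemma 7.** (Localization) We always have $\underline V\le\min\{V^*,\tilde V_t\}$. Once $s$ is ready, every pair $b$ at $s$ and every $m\ge n$ satisfy
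$$V^*(s)-\underline V(s)\le10D,\qquad\gamma P_b|\tilde V_t-V^*|\le4D,\qquad|I_{b,m}(\underline V)-Q_b(\underline V)-e_{b,m}|\le\tau .$$
If $b$ is admitted, then $I_b(\underline V)$ and $Q_b(\underline V)$ are at most $\underline V(s)+2\tau$.

*Proof.* Take $U$ and $w_U$ from any update, and let $\Delta=|\tilde V_t-V^*|$ at that time or later. By (1) and (11), each $s\notin U$ has a pair $b$ with
$$\Delta(s)\le\gamma'P_b\Delta+\sigma_b\sqrt{L_n/n}+O^*(1/n),\qquad\sigma_b\sqrt{L_n/n}\le\frac{D(\sigma_b^2+H)}{2H^2}.$$
Let $\psi=2HV^*-(V^*)^2\in[0,H^2]$. Expanding the variance as in Lemma 2 gives $\sigma_b^2\le\psi(s)-\gamma P_b\psi+2H$. Hence $\sigma_b^2+H\le\psi(s)-\gamma'P_b\psi+4H$.

The function $\Phi=\Delta-Hw_U-D\psi/(2H^2)$ is nonpositive on $U$. Elsewhere, $\Phi(s)\le\gamma'P_b\Phi+2D/H+O^*(1/n)$. Considering its maximum gives $\Phi\le16D/7+O^*(1/n)$, and so
$$|\tilde V_t-V^*|\le3D+Hw_U .$$

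The vector $\tilde V_t-6D-2Hw_U$ used in an update is therefore below $V^*$ and below all present and future $\tilde V_{t'}$. It is also at least $V^*-9D-3Hw_U$. Since $2\rho(n^2)\le\tau$, both $V^*$ and these $\tilde V_{t'}$ satisfy the constraints of the admitted pairs. Raising $\underline V$ minimally thus keeps it below them. The same inequality gives the last claim of the lemma.

Now use the update at which $s$ became ready. By (11), we obtain the first two displayed bounds, as well as $\gamma P_b|\underline V-V^*|\le10D$. The error in (3) is then $O^*(n^{-3/4})\le\tau$. ∎

The rule for routes is a form of region growing (Awerbuch 1985).

**Lemma 8.** (Routes) After every update, $w_x\le4S(u_x+\tau^3)$. There are $O(S^2\ln n)$ route pairs in total.

*Proof.* When the rule stops, each nonempty $Y_j$ is more than twice as large as $Y_{j+1}$. So $Y_j$ is empty for $j=\lfloor\log_24S\rfloor$, which gives the inequality.

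After an addition at $Y_j$, one can follow the $w_x$-optimal pairs until leaving $Y_j$. Outside $Y_j$, $u_x\ge2^{-j}w_x-\tau^3$. Hence the new $u_x+\tau^3$ is at least $2^{-j}w_x$ on $Y_j$, and it has doubled on $Y_{j+1}$. At most two pairs are added per doubling. Each of the $S^2$ numbers $u_x(s)+\tau^3$ is nondecreasing and can double only $O(\ln n)$ times. ∎

**Lemma 9.** (Detours) With failure probability at most $\delta/8$, the total length of all detours is polynomial in $n$.

*Proof.* Suppose that a detour starts at $s$. Let $Y$ consist of the states that are busy or not ready, and put $\Delta=\tilde V_t-\underline V\ge0$. At $y\notin Y$, non-admitted pairs have $I_b(\underline V)\le\underline V(y)-\mu$, and admitted pairs have $I_b(\underline V)\le\underline V(y)+2\tau$. By (11),
$$\Delta(y)\le\max_a\gamma'P_{(y,a)}\Delta+3\tau .$$
Considering the maximum of $\Delta-Hw_Y$ gives $\Delta\le Hw_Y+5H\tau$.

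If $w_Y(s)\le\tau$, then $s\notin Y$, and every non-admitted pair at $s$ has
$$I_b(\tilde V_t)\le\underline V(s)-\mu+8H\tau<\tilde V_t(s).$$
An admitted pair would then be greedy, and no detour would start. So some $y\in Y$ has $w_y(s)>\tau/S$. Either $y$ is busy, or it is not ready and some unknown $x$ has $w_x(y)>\tau/S$. Since $w_x(s)\ge w_y(s)w_x(y)$, the chosen target satisfies $w_x(s)\ge\tau^2/S^2$ in both cases.

Lemma 8 gives $u_x(s)\ge2\tau^3$. Since $P^-\le P$ and $(1-\alpha)^\ell\le\tau^3$, the detour makes a work move with probability at least $\tau^3$. There are at most $SAn^2$ work moves, so the trials bound applies. ∎

*Proof of Theorem 4.* Put $g=D/\sqrt{AH}$, which is much larger than $\mu$. Call $b$ *lucky* if $e_{b,m}>-g$ for all $m\ge n$.

**Lucky pairs.** Let $y=g\sqrt{n/H}=\sqrt{HL_n/A}$. Pairs with $\sigma_b=0$ have no weight. For the others, Lemma 1 gives
$$\omega_b\Pr(b\text{ is lucky})\le\min\{1,\,4y+4y^2+8g\}=O(y).$$
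Luck is independent across pairs. By the Chernoff bound, the lucky pairs have total weight $O(S\sqrt{AHL_n}+\ln(1/\delta))$ with probability at least $1-\delta/8$.

**Other admitted pairs.** Let $b=(s,a)$ be admitted, not lucky, and never a route pair. Then $e_{b,m}\le-g$ for some $m\ge n$, and (1) forces $m<n^2$. All plays of $b$ at counts from $n$ to $n^2-1$ occur in tests.

Consider a test of $b$ that ends without admission. By Lemma 7 and the two test thresholds, its final error $e_{b,\cdot}$ is at most its initial error minus $\mu-2\tau>0$. The final error is also at most $2\tau$ above the error at any count at which $b$ was played during that test.

Consequently, in its last test, $b$ is played at some count $j$ with $e_{b,j}\le-g+2\tau$. If $V$ is the copy stored for that test, then $I_{b,j}(V)>V(s)-2\mu$. By Lemma 7,
$$Q_b(V)\ge V(s)+g-2\mu-3\tau .$$
Upon admission, $\underline V(s)\ge Q_b(V)-2\tau\ge V(s)+g/2$. So $\underline V(s)$ rises by at least $g/2$ during this test.

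Tests at $s$ are disjoint in time, and $\underline V(s)$ rises by at most $10D$ after $s$ is ready. Each state therefore has at most $20D/g=20\sqrt{AH}$ such pairs.

**Conclusion.** Including the route pairs, the admitted pairs have total weight
$$O\big(S^2\ln n+S\sqrt{AHL_n}+\ln(1/\delta)\big)=O\big((S^2+S\sqrt{AH})\Lambda\big).$$
Outside detours, the agent plays admitted greedy pairs. By Lemma 7, these satisfy $\gamma P_b|\tilde V_t-V^*|\le4D\le1/(S^2A)$. Lemmas 3 and 9 complete the proof, with total failure probability at most $3\delta/4$. ∎
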